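# The Optimal Detection Delay for Unnormalized Distributions at Every Sampling Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection between two distributions with unknown normalizing constants, when the detector may take $i$ draws per observation from the tempered distributions that connect them. For large $i$, the LPA-CUSUM algorithm of Adibi et al. (2024) has delay about $\log h/(D-\sigma^2/2i)$. Here $h$ is the required mean time to false alarm, $D$ is the Kullback–Leibler divergence, and $\sigma^2$ is the variance of thermodynamic integration.

We determine the best possible worst-case delay for every $i\ge1$, assuming only $0<D<\infty$. It is asymptotic to $\log h/I_i$, where $I_i$ is the value of a convex program, and one detector attains it for all models. We prove $D-\sigma^2/2i<I_i<D$ and identify the constant that replaces $\sigma^2$ for large $i$. For a Gaussian mean shift, $I_i=Di/(i+1)$, and a one-line recursion is asymptotically optimal. If only the average number of draws before the change is limited, we obtain delay $\log h/D+O(1)$ at any positive sampling rate, under mild moment conditions.

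## 1 INTRODUCTION

The CUSUM algorithm detects a change from $P_0$ to $P_1$ with delay about $\log h/D$, and no other rule does better. It needs the likelihood ratio. In energy-based models this ratio is available only up to a factor $Z_0/Z_1$ of partition functions, which must be handled by simulation.

Adibi et al. (2024) estimate $\log(Z_0/Z_1)$ afresh at each time step, from $i$ draws of thermodynamic integration (TI). Their main theorem states that, for every $\epsilon>0$ and all large enough $i$, the resulting LPA-CUSUM algorithm controls false alarms and has delay
$$
(1+o(1))\,\frac{\log h}{D-\frac{\sigma^2+2\epsilon}{2i}}. \tag{1}
$$
The algorithm is tuned using $D$ and $\sigma^2$, which are themselves intractable, and the analysis needs an exponential moment of the estimator. The result leaves open how much of the loss in (1) is necessary, and what is possible for small $i$.

We answer both questions. Our contributions are as follows.

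- We prove that, for every $i\geq 1$, the optimal delay under Lorden's criterion is $(1+o(1))\log h/I_i$, where
$$
I_i=\inf_Q\Big\{\mathrm{KL}(P_1\|Q)+i\sup_{0\le\beta\le1}\mathrm{KL}(P_\beta\|Q_\beta)\Big\}
$$
and $P_\beta,Q_\beta$ are the tempered versions of $P_0,Q$. This is our main result (Theorem 3). The optimal detector needs no model constants.
- We give a simple recursion, Ladder-CUSUM, that improves on (1) for every $i$ and has no tuning parameter (Theorem 2).
- We find the limit of $i(D-I_i)$, and compute $I_i$ exactly for Gaussian mean shifts (Theorem 4). In that family the gain over LPA-CUSUM is an unbounded factor.
- We show that the loss disappears if draws may be concentrated at times when an alarm is near. The delay is then within an additive constant of that of CUSUM (Theorem 5).

## 2 RELATED WORKS

### 2.1 Change Detection

The optimality of CUSUM for known densities is due to Lorden (1971) and Moustakides (1986). For unnormalized models, Wu et al. (2023) use Hyvärinen scores, which avoid simulation but do not reach the rate $D$ in general. The closest work to ours is Adibi et al. (2024).

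Dombowsky et al. (2026) turn an unnormalized likelihood ratio into an e-value, meaning a nonnegative statistic with null mean at most one. They use draws from the null distribution. Bortolato (2026) shows that, with $i$ such draws, this e-value keeps a fraction $i/(i+1)$ of the information against local alternatives. With tempered draws we obtain that fraction for Gaussian shifts of any size, and prove that it cannot be exceeded.

We borrow several techniques. CUSUM recursions on e-values are studied by Shin et al. (2024). Our lower bound follows the change-of-measure method of Lai (1998), and its constant has the max–min form of Chernoff (1959). Ram and Ramdas (2026) give related bounds for composite pre-change classes without simulation. Idling when the statistic is low comes from Banerjee and Veeravalli (2013).

### 2.2 Partition Function Estimation

Gelman and Meng (1998) survey TI. The telescoping product behind Ladder-CUSUM is that of annealed importance sampling (Neal, 2001) and stepping-stone sampling (Xie et al., 2011). Murray et al. (2006) cancel normalizing constants with auxiliary draws, and Masrani et al. (2019) use Riemann sums of the TI integrand as bounds.

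Kong et al. (2003) model Monte Carlo integration as inference about an unknown base measure, and we adopt that view. Our block statistic uses the profile likelihood of this model (Vardi, 1985), which also underlies the MBAR estimator (Shirts and Chodera, 2008). We compare it with a permanent by matrix scaling, following Linial et al. (2000) and, for matrices with few distinct rows, Anari et al. (2020).

## 3 PROBLEM FORMULATION

### 3.1 Unnormalized Statistical Models

Let $P_0,P_1$ have densities $\tilde P_0/Z_0$ and $\tilde P_1/Z_1$ with a common support. The function $\ell=\log(\tilde P_1/\tilde P_0)$ is known. Let $\mathcal P$ be the set of laws $Q$ with $\int e^\ell dQ<\infty$. For $Q\in\mathcal P$ and $\beta\in[0,1]$, define
$$
z_Q(\beta)=\int e^{\beta\ell}dQ,\qquad Q_\beta(dx)=\frac{e^{\beta\ell(x)}}{z_Q(\beta)}\,Q(dx).
$$
We call $\beta$ the temperature. The pairs $(Q_0,Q_1)$ are exactly the models compatible with $\ell$. The true model is $P=P_0$, and $(P_\beta)$ is the geometric path used in TI.

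Write $E_\beta$ for expectation under $P_\beta$, and put
$$
L=\log\frac{dP_1}{dP_0},\quad \psi(\beta)=\log E_0e^{\beta L},\quad D=\mathrm{KL}(P_1\|P_0),\quad J=D+\mathrm{KL}(P_0\|P_1).
$$
We assume $0<D<\infty$ throughout, and allow $J=\infty$.

One call of the TI oracle picks $\beta$ uniformly, draws $W\sim P_\beta$, and returns $-\ell(W)$. Since $E_\beta L=\psi'(\beta)$ and $\mathrm{Var}_\beta L=\psi''(\beta)$, its variance is
$$
\sigma^2=J+\int_0^1\psi'(\beta)^2\,d\beta. \tag{2}
$$
In particular, $J<\sigma^2$ whenever $\sigma^2$ is finite.

### 3.2 Detectors and Performance Criteria

Under $\mathbb P^Q_\nu$, the observations $X_n$ are independent, with law $Q_0$ for $n<\nu$ and $Q_1$ for $n\ge\nu$. The value $\nu=\infty$ means no change.

At each time, a *detector with budget $i$* sees $X_n$ and makes at most $i$ draws. For each draw it chooses $\beta$, using anything seen so far and its own random numbers, and receives a fresh sample from $Q_\beta$. Thus one draw is the work of one TI call. Let $\mathcal G_n$ be generated by all observations, draws and random numbers up to time $n$. The alarm $\tau\ge1$ is a $(\mathcal G_n)$-stopping time.

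Let $\mathcal C_i(h)$ be the class of detectors with budget $i$ such that
$$
\mathbb E^Q_\infty\tau\ge h\quad\text{for every }Q\in\mathcal P .
$$
Requiring this for every $Q$ expresses that the detector learns about integrals only through samples. Lorden's delay is
$$
\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E^P_\nu\big[(\tau-\nu+1)^+\mid\mathcal G_{\nu-1}\big].
$$

**Remark 1.** The worst case includes the detector's past randomness, as it must if the problem is to be nontrivial. Otherwise one could stop at time 1 with probability $1-\varepsilon$, and run a detector with false alarm time $h/\varepsilon$ in the remaining case. The delay would be $1+O(\varepsilon\log(h/\varepsilon))$.

Our upper bounds also hold when one conditions on the observations alone, and for Pollak's conditional delay. The lower bound is for WADD as defined here.

## 4 PROPOSED ALGORITHMS

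Each algorithm starts from $S=0$, applies updates $S\leftarrow(S+\text{increment})^+$, and raises an alarm when $S\ge\log h$.

### 4.1 Ladder-CUSUM

A *ladder* is a sequence $0=\beta_0<\beta_1<\dots<\beta_i<1$. The *even ladder* has $\beta_j=j/(i+1)$. The *shifted ladder* has $\beta_j=(j-1+U)/i$ for $j\geq1$, with a fresh uniform $U\in(0,1)$ at each time. The shifted ladder is a stratified version of $i$ TI calls.

> **Algorithm 1 (Ladder-CUSUM).** At time $n$, draw $W_j$ at temperature $\beta_j$ for $j=1,\dots,i$, and use the increment
> $$
> \xi=\sum_{j=1}^i(\beta_j-\beta_{j-1})\big(\ell(X_n)-\ell(W_j)\big). \tag{3}
> $$

### 4.2 Block-CUSUM

A *block* consists of $n$ observations and $in$ draws. Its *design* is the list of the $in$ temperatures, fixed before the block starts. Let $b_1,\dots,b_m$ be the distinct temperatures, used $n_1,\dots,n_m$ times. The draws at $b_a$ form group $a$. The observations form group $0$, with $n_0=n$.

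Put $N=(i+1)n$ and $\pi_a=n_a/N$, and let $\ell_1,\dots,\ell_N$ be the values of $\ell$ at the $N$ points. For $t\in\{0,1\}$, set $b_0^t=t$ and $b_a^t=b_a$ for $a\ge1$. Define
$$
\Phi_t=\min_{u\in\mathbb R^{m+1}}\Big\{\sum_{k=1}^N\log\sum_{a=0}^m\pi_ae^{b^t_a\ell_k-u_a}+\sum_{a=0}^mn_au_a\Big\}, \tag{4}
$$
$$
G=\sum_{k\in\text{group }0}\ell_k+\Phi_0-\Phi_1-m\log(N+1),\qquad 
\zeta=\min\Big\{\log\frac{1+e^G}{2},\,n^2\Big\}.
$$
Each $\Phi_t$ is a convex program. The statistic $G$ measures whether the observations fit the draws better at temperature $1$ than at temperature $0$.

Let $\mathcal A_n=\{0,1/n,\dots,1\}^{in}$ be the set of candidate designs. Put $A=|\mathcal A_n|$, $R=An^4$ and $T=n(n+1)AR$.

> **Algorithm 2 (Block-CUSUM).** Let $n$ be the largest power of two with $nT\le\sqrt{\log h}$, or $n=1$ if there is none. Divide time into frames of length $T$. In each frame:
> 1. Run $R$ blocks with each design in $\mathcal A_n$.
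> 2. Run $nAR$ blocks with the design whose average $\zeta$ was largest in step 1.
>
> After every block, update $S$ with the increment $\zeta$.

Algorithm 2 serves to show that the optimal constant is attainable. Its search over designs is exhaustive and its convergence in $h$ is slow, so Algorithm 1 is the practical choice.

### 4.3 Ladder-CUSUM with a Varying Number of Draws

An *excursion* starts with an update from $S=0$ and ends with the first update that gives $S=0$.

> **Algorithm 3.** Fix an integer $s\ge0$. At the $k$-th step of an excursion, use (3) with the even ladder of $k^2$ draws. After each excursion, skip $s$ observations and make no draws during them.

## 5 THEORETICAL ANALYSIS

All proofs are in the supplementary materials.

### 5.1 Controlling the False Alarm

Both increments are logarithms of e-values, whatever the normalizing constants are.

**Lemma 1.** For every $Q\in\mathcal P$ and every ladder, $\mathbb E^Q_\infty e^\xi=1$.

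**Lemma 2.** For every $Q\in\mathcal P$ and every design, $\mathbb E^Q_\infty e^G\le1$. Hence $\mathbb E^Q_\infty e^\zeta\le1$.

**Theorem 1.** For every $h>1$ and $Q\in\mathcal P$, Algorithms 1, 2 and 3 satisfy $\mathbb E^Q_\infty\tau\ge h$.

### 5.2 Delay Analysis

**Theorem 2.** Let $\mu$ be the post-change mean of $\xi$. Then $\mu>0$, and Algorithm 1 satisfies
$$
\mathrm{WADD}\le\frac{\log h}{\mu}+\frac{\mathbb E^P_1(\xi^+)^2}{\mu^2}.
$$
Even if the last term is infinite, $\mathrm{WADD}\le(1+o(1))\log h/\mu$ as $h\to\infty$. For every $i\ge1$,
$$
\mu\ge D-\frac{J}{2i}\ \ \text{(shifted ladder)},\qquad \mu\ge D-\frac{J}{i+1}\ \ \text{(even ladder)}.
$$

By (2), the shifted ladder already improves strictly on (1).

We now define the optimal constant. For bounded measurable $f$, let $Q\propto e^fP_0$, which lies in $\mathcal P$. Put
$$
\Lambda_\beta(f)=\mathrm{KL}(P_\beta\|Q_\beta)=\log E_\beta e^f-E_\beta f,
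$$
$$
K(f)=\mathrm{KL}(P_1\|Q)=D-E_1f+\log E_0e^f.
$$
Both are nonnegative and convex in $f$. Define
$$
F_i(f)=K(f)+i\sup_{0\le\beta\le1}\Lambda_\beta(f),\qquad I_i=\inf_{f\text{ bounded}}F_i(f).
$$
For a probability $w$ with positive weights $w_1,\dots,w_m$ on temperatures $b_1,\dots,b_m$, let
$$
I_i(w)=\inf_{f\text{ bounded}}\Big\{K(f)+i\sum_{a=1}^mw_a\Lambda_{b_a}(f)\Big\}.
$$

The next lemma shows that a long block collects evidence at rate $I_i(w)$. The one after it shows that finitely many temperatures suffice.

**Lemma 3.** Fix $w$ with rational weights, and consider a post-change block with $n_a=inw_a$. For every $\varepsilon>0$, we have $\mathbb P^P_1(G/n<I_i(w)-\varepsilon)\to0$ as $n\to\infty$ through values for which all $n_a$ are integers.

**Lemma 4.** $I_i=\sup_wI_i(w)$, where $w$ ranges over finitely supported probabilities whose atoms and weights are dyadic rationals.

**Theorem 3 (optimal delay).** Fix $i\ge1$ and any $P\in\mathcal P$ with $0<D<\infty$. Then $I_i>0$, and the following hold.

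(a) For $h\ge e$, every $\tau\in\mathcal C_i(h)$ satisfies
$$
\mathrm{WADD}(\tau)\ge\frac{\log h-2\log\log h-\big(\log(4e/I_i)\big)^+}{I_i}.
$$

(b) Algorithm 2, which depends only on $\ell$, $i$ and $h$, belongs to $\mathcal C_i(h)$ and satisfies $\mathrm{WADD}\le(1+o(1))\log h/I_i$.

Consequently,
$$
\inf_{\tau\in\mathcal C_i(h)}\mathrm{WADD}(\tau)\sim\frac{\log h}{I_i}\qquad(h\to\infty).
$$

**Remark 2.** Part (a) covers detectors that pool all past draws. In the worst case the past looks like another model $Q$, and the detector must rule out $Q$ using only what it sees after the change.

The proof needs the supremum over $\beta$ only at the temperatures that the detector uses. For a detector that draws only from $P_0$, take $Q=(P_1+iP_0)/(i+1)$ and truncate its log-density. This shows that its rate is at most $1+\log(i+1)$. Without tempering, approaching the rate $D$ therefore takes a number of draws exponential in $D$.

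### 5.3 Number of Samples

Let $\mathrm{TV}$ be the total variation distance between $P_0$ and $P_1$, and define
$$
\sigma_*=\sup\Big\{E_1f-E_0f:\ f\text{ bounded},\ \sup_\beta\mathrm{Var}_\beta f\le1\Big\}.
$$

**Theorem 4.**

(a) For every $i\ge1$, $\ D-\dfrac{J}{2i}\le I_i\le D-\dfrac{2\,\mathrm{TV}^2}{i+1}$.

(b) $\lim_{i\to\infty}i(D-I_i)=\sigma_*^2/2$, and $\sigma_*^2\le\big(\int_0^1\sqrt{\psi''}\,d\beta\big)^2\le J$.

(c) If $P_0$ and $P_1$ are Gaussian with the same covariance, then $I_i=Di/(i+1)$. Algorithm 1 with the even ladder attains this rate.

Part (b) is the sharp form of (1): the variance $\sigma^2$ can be replaced by $\sigma_*^2$, and by nothing smaller. Part (a) shows that no fixed budget per step reaches the CUSUM rate $D$. A budget that holds on average before the change does reach it.

**Theorem 5.** Suppose $J<\infty$ and $E_1L^2<\infty$. There is a constant $C$, depending only on $P_0$ and $P_1$, such that for all $h>1$, $s\ge0$ and $n\ge1$, Algorithm 3 satisfies
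$$
\mathrm{WADD}\le\frac{\log h}{D}+C(s+1),
$$
$$
\mathbb E^P_\infty[\text{number of draws up to time }\tau\wedge n]\le C\Big(1+\frac{\mathbb E^P_\infty(\tau\wedge n)}{s+1}\Big).
$$

**Remark 3.** By Wald's identity, CUSUM with known constants and threshold $\log h$ has delay at least $\log h/D$. For fixed $s$, Algorithm 3 is therefore within an additive constant of it. With $s=\lceil\sqrt{\log h}\rceil$, its delay is at most $(1+o(1))\log h/D$ while its pre-change sampling rate tends to zero.

## 6 NUMERICAL RESULTS

We compare the rates, that is, the denominators of $\log h$ in the delay. All values come from closed-form expressions, and no simulation is involved.

**Multivariate Normal Distribution.** For a mean shift, $\psi(\beta)=D\beta(\beta-1)$. Hence $\sigma^2=2D+D^2/3$, whereas $\sigma_*^2=2D$.

LPA-CUSUM multiplies its increment by $\gamma>0$ and has rate $\gamma D$. Its false alarm condition is that the exponential of the scaled increment has pre-change mean at most one. Under $P_\beta$ we have $L\sim N(D(2\beta-1),2D)$, so the condition reads
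$$
D\gamma(\gamma-1)+\frac{D\gamma^2}{i}+i\log\frac{\sinh x}{x}\le0,\qquad x=\frac{D\gamma}{i}.
$$
This forces $\gamma<i/(i+1)$. Since $\sinh(x)/x\ge e^x/(1+2x)$, it also forces
$$
\gamma D\le\sqrt{iD\log(1+2D)}.
$$
The optimal rate $Di/(i+1)$ is thus larger for every $i$ and $D$, by a factor that is unbounded as $D\to\infty$. For $D=50$:

| Draws $i$ | LPA-CUSUM, best $\gamma$ | Ladder-CUSUM $=I_i$ |
|---|---|---|
| 1 | 8.4 | 25 |
| 9 | 26.9 | 45 |

**Boltzmann Distribution.** For exponential laws whose means have ratio $r>1$,
$$
\psi(\beta)=-\log\big(1-\beta(1-1/r)\big)-\beta\log r .
$$
This gives $\sigma^2=2(r-1)^2/r-\log^2r$, while Theorem 4(b) gives $\sigma_*^2\le\log^2r$. The two expressions are close for a small change: $0.0334$ and $0.0332$ at $r=1.2$. At $r=100$ they are $174.8$ and $21.2$.

# SUPPLEMENTARY MATERIALS

## A Preliminaries

The function $\psi$ is continuous and strictly convex on $[0,1]$, with $\psi(0)=\psi(1)=0$. Its derivative increases from $D-J$ to $D$. Put $\kappa=\max_{[0,1]} e^{-\psi}$. The density $p_\beta=dP_\beta/dP_0=e^{\beta L-\psi(\beta)}$ satisfies
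$$
\min(1,e^L)\le p_\beta\le\kappa(1+e^L)=\kappa(p_0+p_1). \tag{5}
$$
In particular, $\sup_\beta E_\beta L^+<\infty$.

Adding a constant $c$ to $\ell$ does not change $\xi$. It adds $c\sum_an_ab_a^t$ to $\Phi_t$, so it does not change $G$ either. We may therefore replace $\ell$ by $L$ when working under $P$.

Let $\chi(y)=e^y-1-y\ge0$. For bounded $f$, write $c_\beta=\log E_\beta e^f$. A direct computation gives
$$
E_\beta\chi(f-c)=\Lambda_\beta(f)+\chi(c_\beta-c)\qquad(c\in\mathbb R). \tag{6}
$$

Put $\rho=E_0\min(1,e^L)>0$. For every $\delta>0$,
$$
\max\{\Lambda_\beta(f),\Lambda_{\beta'}(f)\}<\tfrac12\rho\,\chi(-\delta)\quad\Longrightarrow\quad|c_\beta-c_{\beta'}|\le2\delta. \tag{7}
$$
To see this, note that $\chi(y)\ge\chi(-\delta)$ for $|y|\ge\delta$. By (6) and Markov's inequality, $P_\beta(|f-c_\beta|>\delta)<\rho/2$, and likewise for $\beta'$. By (5), both laws dominate one measure of mass $\rho$. Some point therefore lies outside both exceptional sets, which proves (7).

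## B Proof of Lemma 1

We have $\xi=\beta_i\ell(X)-\sum_j(\beta_j-\beta_{j-1})\ell(W_j)$. By independence,
$$
\mathbb E^Q_\infty e^\xi=z_Q(\beta_i)\prod_{j=1}^i\frac{z_Q(\beta_{j-1})}{z_Q(\beta_j)}=z_Q(0)=1.
$$
For the shifted ladder, condition on $U$. ∎

## C Proof of Lemma 2

Let $a(k)$ be the group of point $k$. Put $H_t=\exp\big(\sum_kb^t_{a(k)}\ell_k\big)$, and let $\bar H_t$ be the average of $H_t$ over all $N!$ permutations of $\ell_1,\dots,\ell_N$. We first show that
$$
e^{\Phi_t}\le\bar H_t\le(N+1)^me^{\Phi_t}. \tag{8}
$$

The objective in (4) is unchanged when a constant is added to all $u_a$. On the subspace $\sum_a\pi_au_a=0$, it is at least $N\max_a(-u_a)$ minus a constant, so it is coercive there. A minimizer $u$ therefore exists. Put $s_k=\sum_a\pi_ae^{b^t_a\ell_k-u_a}$.

*Lower bound in (8).* Consider the $N\times N$ matrix
$$
B_{jk}=\frac{\exp\big(b^t_{a(j)}\ell_k-u_{a(j)}\big)}{Ns_k}.
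$$
Its columns sum to one by the definition of $s_k$. Its rows sum to one by the first-order conditions for $u$. The permanent of a doubly stochastic $N\times N$ matrix is at least $N!/N^N$ (Egorychev, 1981; Falikman, 1981). Since $\operatorname{per}B=(N!/N^N)\,\bar H_te^{-\Phi_t}$, the bound follows.

*Upper bound in (8).* Expand $\prod_ks_k$ as a sum over assignments of a label $a$ to each point. Keep only the assignments that use each label $a$ exactly $n_a$ times. This gives
$$
e^{\Phi_t}\ge\Big(\frac{N!}{\prod_an_a!}\prod_a\pi_a^{n_a}\Big)\bar H_t .
$$
The factor in parentheses is the multinomial probability of the count vector $N\pi$, which is a mode. There are at most $(N+1)^m$ count vectors, so the factor is at least $(N+1)^{-m}$.

*Conclusion.* By (8), $e^G\le(H_1/H_0)(\bar H_0/\bar H_1)$. With no change, the block has density $H_0/c$ with respect to $Q^{\otimes N}$, where $c=\int H_0\,dQ^{\otimes N}$. Both $Q^{\otimes N}$ and $\bar H_0/\bar H_1$ are invariant under permutations. Hence
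$$
\mathbb E^Q_\infty e^G\le\frac1c\int H_1\frac{\bar H_0}{\bar H_1}\,dQ^{\otimes N}=\frac1c\int\bar H_0\,dQ^{\otimes N}=1 .
$$
Finally, $e^\zeta\le(1+e^G)/2$. ∎

## D Proof of Theorem 1

Let $\eta_k$ be the $k$-th increment and $S_k$ the statistic after it. The ladder or design is chosen before the data it uses. Lemmas 1 and 2 therefore give $\mathbb E^Q_\infty[e^{\eta_k}\mid\text{past}]\le1$.

Let $M_0=0$ and $M_k=(1+M_{k-1})e^{\eta_k}$. Then $M_k-k$ is a supermartingale, and $e^{S_k}\le\max(1,M_k)$ by induction. The alarm occurs at an update $k^*\le\tau$ with $M_{k^*}\ge h$. If $\mathbb E^Q_\infty\tau<\infty$, optional stopping and Fatou's lemma give
$$
h\le\mathbb E^Q_\infty M_{k^*}\le\mathbb E^Q_\infty k^*\le\mathbb E^Q_\infty\tau .\qquad∎
$$

## E Proof of Theorem 2

Let $g=D-\psi'$. This function is positive and decreasing on $(0,1)$, with $g\le J$ and $\int_0^1g=D$. For a fixed ladder,
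$$
\mu=\sum_j(\beta_j-\beta_{j-1})\,g(\beta_j)>0 .
$$
For the even ladder, this is at least $\int_{1/(i+1)}^1g\ge D-J/(i+1)$.

For the shifted ladder, $\xi$ is integrable because $E_\beta|L|=2E_\beta L^+-\psi'(\beta)$ is integrable in $\beta$. Averaging over $U$ gives
$$
\mu=i\int_0^{1/i}\beta g(\beta)\,d\beta+\int_{1/i}^1g(\beta)\,d\beta
=D-\int_0^{1/i}(1-i\beta)g(\beta)\,d\beta\ge D-\frac J{2i}.
$$

From time $\nu$ on, the increments are i.i.d. and independent of $\mathcal G_{\nu-1}$, and $S$ is at least their partial sum. Lorden (1970) shows that a random walk with increments $\xi$ of mean $\mu>0$ exceeds a level $b\ge0$ in expected time at most $b/\mu+\mathbb E(\xi^+)^2/\mu^2$. This proves the first delay bound. For the second, apply the same inequality to $\min(\xi,M)$, let $h\to\infty$, and then let $M\to\infty$. ∎

## F Proof of Lemma 3

Let $\bar P=\sum_a\pi_aP_{b_a^1}$ be the average law of the $N$ points $x_k$, and let $\bar E$ be its expectation. Put
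$$
r=\frac{d\bar P}{dP_0}=\sum_a\pi_ae^{b_a^1L-\psi(b^1_a)},\qquad s_u=\sum_a\pi_ae^{b^0_aL-u_a}.
$$
Both $\log r$ and $\log s_u$ are at most $L^+$ plus a constant. Also $\log s_u\ge\log\pi_0-u_0$, and $\bar E(\log r)^-\le1/e$. Both functions are thus $\bar P$-integrable.

*Step 1: an upper bound on $\Phi_1$.* Take $u_a=\psi(b_a^1)$ in (4), and apply the law of large numbers in each group:
$$
\Phi_1/N\le\bar E\log r+\sum_a\pi_a\psi(b^1_a)+o_{\mathbb P}(1).
$$

*Step 2: the limit of $\Phi_0$.* On $\mathcal U=\{u:\sum_a\pi_au_a=0\}$, define
$$
\varphi_N(u)=\frac1N\sum_k\log s_u(x_k),\qquad\varphi(u)=\bar E\log s_u .
$$
These functions are convex and 1-Lipschitz in the maximum norm. By the law of large numbers, $\varphi_N\to\varphi$ in probability, uniformly on compact sets.

Let $v\in\mathcal U\setminus\{0\}$. For $\lambda\ge1$, the quantity $\lambda^{-1}\log s_{\lambda v}$ is bounded below by a constant, and it tends to $\max_a(-v_a)>0$ as $\lambda\to\infty$. By Fatou's lemma, $\varphi$ tends to infinity along every ray. It therefore has bounded level sets and a minimizer $u^*$.

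Choose a ball around $u^*$ on whose boundary $\varphi>\varphi(u^*)+1$. By convexity, with probability tending to one, $\varphi_N$ attains its minimum in this ball. Hence $\Phi_0/N\to\varphi(u^*)$ in probability.

Since $N^{-1}\sum_{k\in\text{group }0}L(x_k)\to\pi_0D$, Steps 1 and 2 give $G/N\ge\Gamma-o_{\mathbb P}(1)$, where
$$
\Gamma=\pi_0D-\bar Ef-\sum_a\pi_a\psi(b_a^1),\qquad f=\log(r/s_{u^*}).
$$

*Step 3: comparison with $I_i(w)$.* By the definition of $f$,
$$
\sum_a\pi_aE_0e^{b^0_aL-u_a^*+f}=E_0r=1 .
$$
Each expectation on the left is therefore finite. Jensen's inequality and $u^*\in\mathcal U$ give $\sum_a\pi_a\log E_0e^{b^0_aL+f}\le0$. Now use $\pi_0=1/(i+1)$, $\pi_a=iw_a/(i+1)$ for $a\ge1$, and $\psi(1)=0$:
$$
\frac{K(f)+i\sum_{a\ge1}w_a\Lambda_{b_a}(f)}{i+1}=\Gamma+\sum_{a\geq 0}\pi_a\log E_0e^{b^0_aL+f}\le\Gamma .
$$
The function $f$ may be unbounded. Its truncations $f_M$ to $[-M,M]$ satisfy $|f_M|\le|f|$ and $e^{f_M}\le1+e^f$. By dominated convergence, the left side is the limit of its values at $f_M$. Hence $I_i(w)\le(i+1)\Gamma$. Since $N=(i+1)n$, the lemma follows. ∎

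## G Proof of Lemma 4

Clearly $I_i(w)\le I_i$. For the converse, let $M\ge4$ be a power of two, and let $\mathbb G_M=\{0,1/M,\dots,1\}$.

*Step 1: approximation of the densities.* We claim that there are $\varepsilon_M\to0$ such that every $\beta\in[0,1]$ has a partner $\beta'\in\mathbb G_M$ with
$$
p_\beta\le p_{\beta'}+\varepsilon_M(p_0+p_1). \tag{9}
$$
Put $v_\beta(y)=e^{\beta y}/(1+e^y)\in(0,1)$ and $\eta=M^{-1/2}$.

- If $\beta\le\eta$, take $\beta'=0$. If $\beta\ge1-\eta$, take $\beta'=1$. In both cases, $e^{\beta y}\le1-\beta+\beta e^y$ gives $v_\beta\le v_{\beta'}+\eta$.
- Otherwise, let $\beta'$ be the grid point nearest to $\beta$ among those between $\beta$ and $1/2$. On $[\eta,1-\eta]$ we have $|\partial_\beta v_\beta(y)|\le|y|e^{-\eta|y|}\le1/\eta$. Thus $v_\beta\le v_{\beta'}+1/(M\eta)=v_{\beta'}+\eta$.

In every case $|\beta-\beta'|\le\eta$. Since $p_\beta/(p_0+p_1)=e^{-\psi(\beta)}v_\beta(L)$ and $e^{-\psi}$ is uniformly continuous, (9) follows.

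*Step 2: restriction to the grid.* Let
$$
I^M=\inf_f\Big\{K(f)+i\max_{\beta\in\mathbb G_M}\Lambda_\beta(f)\Big\}.
$$
The choice $f=0$ gives the value $D$. It therefore suffices to consider $f$ with $\Lambda_\beta(f)\le D$ on $\mathbb G_M$.

Fix $\delta$ with $\rho\chi(-\delta)/2>D$. By (7), the numbers $c_\beta$ for $\beta\in\mathbb G_M$ lie within $2\delta$ of each other. By (6), for $t\in\{0,1\}$ and $\beta'\in\mathbb G_M$,
$$
E_t\chi(f-c_{\beta'})\le C:=D+\chi(2\delta).
$$
For any $\beta$ and its partner $\beta'$, (6) and (9) now give
$$
\Lambda_\beta(f)\le E_\beta\chi(f-c_{\beta'})\le\Lambda_{\beta'}(f)+2C\varepsilon_M .
$$
Thus $I_i\le I^M+2iC\varepsilon_M$, where $C$ does not depend on $M$.

*Step 3: exchange of infimum and maximum.* The function $K(f)+i\sum_{\beta\in\mathbb G_M}w_\beta\Lambda_\beta(f)$ is convex in $f$ and continuous in the supremum norm. It is affine in $w$, which ranges over a compact simplex. Under these conditions the minimax theorem of Sion (1958) gives $I^M=\sup_wI_i(w)$, with $w$ supported on $\mathbb G_M$.

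Given such a $w$ and $\varepsilon>0$, choose a probability $w'\ge(1-\varepsilon)w$ with dyadic weights and the same support. All terms in the objective are nonnegative, so $I_i(w')\ge(1-\varepsilon)I_i(w)$. Let $\varepsilon\to0$ and $M\to\infty$. ∎

## H Proof of Theorem 3

**Positivity.** Fix a ladder and a bounded $f$, and let $Q\propto e^fP_0$. For any laws $\mathsf P,\mathsf Q$, Jensen's inequality gives $E_{\mathsf P}\xi\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log E_{\mathsf Q}e^\xi$. Take $\mathsf P=P_1\otimes\bigotimes_jP_{\beta_j}$ and $\mathsf Q=Q_0\otimes\bigotimes_jQ_{\beta_j}$. By Lemma 1, $\mu\le F_i(f)$. Hence
$$
I_i\ge\mu>0. \tag{10}
$$
Averaging over $U$ extends (10) to the shifted ladder.

**Part (a).** Let $d=\mathrm{WADD}(\tau)\geq1$, which we may assume finite. Put $m=\lceil d\log h\rceil\le2d\log h$. We show that
$$
I_i\,d\ge\log h-\log(4e\,d\log h). \tag{11}
$$
If $m\ge h$, the right side is negative, so assume $m<h$. Fix a bounded $f$ and let $Q\propto e^fP_0$.

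There is a time $\nu$ with $\mathbb P^Q_\infty(\tau\ge\nu)>0$ and
$$
q:=\mathbb P^Q_\infty(\tau<\nu+m\mid\tau\ge\nu)\le m/h .
$$
Otherwise $\mathbb P^Q_\infty(\tau>km)\le(1-m/h)^k$ for all $k\ge0$, strictly for $k=1$. This would give $\mathbb E^Q_\infty\tau\le m\sum_k\mathbb P^Q_\infty(\tau>km)<h$, contrary to $\tau\in\mathcal C_i(h)$.

Let $\mathsf Q=\mathbb P^Q_\infty(\cdot\mid\tau\ge\nu)$. Define a law $\mathsf P$ that agrees with $\mathsf Q$ on $\mathcal G_{\nu-1}$, and under which, from time $\nu$ on, the observations follow $P_1$ and the draws follow $P_\beta$.

Each $Q_\beta$ is equivalent to $P_\beta$, so $\mathsf P\ll\mathbb P^P_\nu$ on $\mathcal G_{\nu-1}$. Moreover, $\mathsf P$ and $\mathbb P^P_\nu$ have the same conditional law of the future given $\mathcal G_{\nu-1}$. The definition of WADD therefore gives $E_{\mathsf P}(\tau-\nu+1)\le d$. By Markov's inequality,
$$
p:=\mathsf P(\tau<\nu+m)\ge1-d/m\ge1-1/\log h .
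$$

Compare $\mathsf P$ and $\mathsf Q$ on the history up to time $\min(\tau,\nu+m-1)$, using the chain rule for relative entropy. Times before $\nu$ and the detector's random numbers contribute nothing. Each later observation contributes $K(f)$, and each later draw contributes at most $\sup_\beta\Lambda_\beta(f)$. The relative entropy is thus at most $F_i(f)\,d$.

Apply the data processing inequality to the event $\{\tau<\nu+m\}$:
$$
F_i(f)\,d\ge p\log\frac1q-\log2\ge\Big(1-\frac1{\log h}\Big)\log\frac hm-\log2\ge\log h-\log(2em).
$$
Taking the infimum over $f$ proves (11).

If $d\ge\log h/I_i$, part (a) is immediate. Otherwise, substitute $d<\log h/I_i$ in the right side of (11).

**Part (b).** Membership in $\mathcal C_i(h)$ is Theorem 1. Let $\mu_n$ be the largest post-change mean of $\zeta/n$ over the designs in $\mathcal A_n$.

Fix $w$ as in Lemma 4. For all large powers of two $n$, the set $\mathcal A_n$ contains a design with $n_a=inw_a$. We have $\zeta\ge-\log2$ and $\zeta\ge\min(G-\log2,n^2)$, so Lemma 3 gives $\liminf_n\mu_n\ge I_i(w)$. By Lemma 4,
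$$
\liminf_n\mu_n\ge I_i\qquad\text{along powers of two.} \tag{12}
$$

Consider a frame that starts at or after $\nu$. Each $\zeta$ lies in an interval of length at most $2n^2$, so its variance is at most $n^4$. Each of the $A$ averages in step 1 therefore has variance at most $n^4/R=1/A$. The largest of their absolute errors has expectation at most $(A\cdot A^{-1})^{1/2}=1$. It follows that each block in step 2 has expected increment at least $n\mu_n-2$.

The sum $V$ of the increments in the frame thus satisfies $V\le nT$ and
$$
\frac{\mathbb EV}{T}\ge\frac{nAR(n\mu_n-2)-AR\log2}{n(n+1)AR}\ge\frac{n\mu_n-3}{n+1}.
$$

The first such frame starts within $T$ steps of $\nu$. From then on, the frame sums are i.i.d. and independent of $\mathcal G_{\nu-1}$. At the end of each frame, $S$ is at least their partial sum. For large $n$ we have $\mathbb EV>0$, and Wald's identity bounds the expected number of these frames until the alarm by $(\log h+nT)/\mathbb EV$. Since $nT\le\sqrt{\log h}$,
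$$
\mathrm{WADD}\le\sqrt{\log h}+\big(\log h+\sqrt{\log h}\big)\frac{n+1}{n\mu_n-3}.
$$
As $h\to\infty$ we have $n\to\infty$, and (12) completes the proof. ∎

## I Proof of Theorem 4

Write $\Delta(f)=E_1f-E_0f$. Since $K(f)=D-\Delta(f)+\Lambda_0(f)$,
$$
D-I_i=\sup_f\Big\{\Delta(f)-\Lambda_0(f)-i\sup_\beta\Lambda_\beta(f)\Big\}. \tag{13}
$$

**Part (a).** The lower bound follows from (10) and Theorem 2. For the upper bound, take $f=t\mathbf 1\{L>0\}$. Then $\Delta(f)=t\,\mathrm{TV}$, and $\Lambda_\beta(f)\le t^2/8$ by Hoeffding's lemma. Put $t=4\,\mathrm{TV}/(i+1)$ in (13).

**Part (b).** Let $g$ be bounded, with $\sup_\beta\mathrm{Var}_\beta\,g\le1$. By the Cauchy–Schwarz inequality,
$$
\Delta(g)=\int_0^1\mathrm{Cov}_\beta(g,L)\,d\beta\le\int_0^1\sqrt{\psi''}\,d\beta\le\sqrt J .
$$
This proves the bounds on $\sigma_*$.

For $f=\Delta(g)g/i$, we have $\Lambda_\beta(f)\le\Delta(g)^2/(2i^2)+O(i^{-3})$ uniformly in $\beta$. By (13), $\liminf_ii(D-I_i)\ge\Delta(g)^2/2$. Taking the supremum over $g$ gives $\liminf_ii(D-I_i)\ge\sigma_*^2/2$.

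For the reverse inequality, we may assume $\sigma_*<\infty$. Fix $\delta>0$. Since $F_i(0)=D$, only functions with
$$
\lambda:=\sup_\beta\Lambda_\beta(f)\le D/i
$$
matter in (13). Add a constant to $f$ so that $c_0=0$. For large $i$, (7) gives $|c_\beta|\le2\delta$ for all $\beta$. Let $g$ be the truncation of $f$ to $[-3\delta,3\delta]$.

We have $|g-c_\beta|\le\min(|f-c_\beta|,5\delta)$ and $\chi(y)\ge\frac12e^{-5\delta}\min(|y|,5\delta)^2$. By (6),
$$
\mathrm{Var}_\beta\,g\le2e^{5\delta}\lambda\quad\text{for all }\beta .
$$
With $C_\delta=\delta/\chi(-\delta)$, we also have
$$
|f-g|\le|f-c_\beta|\,\mathbf 1\{|f-c_\beta|>\delta\}\le C_\delta\,\chi(f-c_\beta).
$$
Hence $E_\beta|f-g|\le C_\delta\lambda$, and so $\Delta(f)\le\sigma_*\sqrt{2e^{5\delta}\lambda}+2C_\delta\lambda$. For large $i$, (13) now gives
$$
D-I_i\le\sup_{\lambda\ge0}\Big\{\sigma_*\sqrt{2e^{5\delta}\lambda}-(i-2C_\delta)\lambda\Big\}=\frac{e^{5\delta}\sigma_*^2}{2(i-2C_\delta)} .
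$$
Multiply by $i$, let $i\to\infty$, and then let $\delta\to0$.

**Part (c).** Here $\psi(\beta)=D\beta(\beta-1)$ for all real $\beta$. The even ladder has
$$
\mu=\frac1{i+1}\sum_{j=1}^i2D\Big(1-\frac j{i+1}\Big)=\frac{Di}{i+1},
$$
so $I_i\ge Di/(i+1)$ by (10).

For $f=tL$, we get $K(f)=D(1-t)^2$ and $\Lambda_\beta(f)=Dt^2$ for every $\beta$. The choice $t=1/(i+1)$ gives $F_i(f)=Di/(i+1)$. Let $f_M$ be the truncations of $f$. By (5) and dominated convergence, $E_\beta f_M\to E_\beta f$ and $E_\beta e^{f_M}\to E_\beta e^f$, uniformly in $\beta$. Hence $F_i(f_M)\to F_i(f)$, and $I_i\le Di/(i+1)$. By Theorem 2, Algorithm 1 attains this rate. ∎

## J Proof of Theorem 5

*Uniform bounds on the increments.* Let $\xi^{(j)}$ be the increment for the even ladder with $j$ draws, and put $\gamma=j/(j+1)\in[\frac12,1)$. Then
$$
\xi^{(j)}=\gamma L(X)+V,\qquad V=-\frac1{j+1}\sum_{k=1}^jL(W_k).
$$
Telescoping as in Lemma 1 gives $\mathbb Ee^V=e^{-\psi(\gamma)}\le\kappa$ and $\mathbb Ee^{-V}=e^{-\psi(1-\gamma)}\le\kappa$. By Jensen's inequality,
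$$
\mathbb E^P_\infty e^{\xi^{(j)}/2}\le e^{\psi(\gamma/2)-\psi(\gamma)/2},\qquad
\mathbb E^P_1e^{-\xi^{(j)}/2}\le e^{\psi(1-\gamma/2)-\psi(1-\gamma)/2}.
$$
Both exponents are continuous in $\gamma\in[\frac12,1]$, and negative by strict convexity. Both expectations are therefore at most some $\theta<1$ that does not depend on $j$.

We also have $\sup_j\mathbb E^P_1|\xi^{(j)}|<\infty$. For $x\ge0$,
$$
\omega(x):=\sup_j\mathbb E^P_1(\xi^{(j)}-x)^+\le E_1(L^+-x/2)^++\kappa e^{-x/2}.
$$
Since $E_1L^2<\infty$, the sum $\Omega=\sum_{x=0}^\infty\omega(x)$ is finite.

*Number of draws.* With no change, an excursion reaches its $k$-th step only if its first $k-1$ increments have a nonnegative sum. Given the past, this has probability at most $\theta^{k-1}$. Each excursion thus uses at most $\sum_kk^2\theta^{k-1}<\infty$ draws in conditional expectation. At most $1+(\tau\wedge n)/(s+1)$ excursions start by time $\tau\wedge n$. This proves the second claim.

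*Delay.* Condition on $\mathcal G_{\nu-1}$, on the event $\{\tau\ge\nu\}$. Number the updates from time $\nu$ on by $t=1,2,\dots$, and let the recursion continue past the alarm. Write $\xi_t$ for the increments, $S_t$ for the statistic, $S_0\ge0$ for its initial value, and $t^*$ for the update that raises the alarm.

We have $S_{t+k}\ge S_t+\xi_{t+1}+\dots+\xi_{t+k}$. Given the past, the sum of $k$ consecutive increments is at most $1$ with probability at most $e^{1/2}\theta^k$. Apply this at the first visit of $S$ to a closed interval of length one. The expected number of visits to any such interval is at most
$$
B=e^{1/2}/(1-\theta).
$$
This bound has three consequences.

1. $\mathbb Et^*\le B(1+\log h)<\infty$.
2. The expected number of excursions, including one in progress at time $\nu$, is at most $B+1$. The expected number of skipped observations is at most $s(B+1)$.
3. The overshoot satisfies
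$$
S_{t^*}-\log h\le\sum_{t\ge1}\mathbf 1\{S_{t-1}<\log h\}\big(\xi_t-(\log h-S_{t-1})\big)^+ .
$$
Grouping the terms by the integer part of $\log h-S_{t-1}$ gives $\mathbb ES_{t^*}\le\log h+B\Omega$.

By Theorem 2, the $k$-th increment of an excursion has conditional mean at least $D-J/(k^2+1)$. These deficits sum to at most $2J$ in each excursion. Optional stopping applies, by item 1 and the uniform bound on $\mathbb E^P_1|\xi^{(j)}|$. It gives
$$
\log h+B\Omega\ge\mathbb ES_{t^*}\ge\mathbb E\sum_{t\le t^*}\xi_t\ge D\,\mathbb Et^*-2J(B+1).
$$
Adding the skipped observations, we obtain
$$
\mathrm{WADD}\le\frac{\log h+B\Omega+2J(B+1)}{D}+s(B+1).\qquad∎
$$
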